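\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tT}{\widetilde{T}}

\title{A Short Proof of the Asymptotic Expected Recovery Time\\ in MDS-coded Distributed DNA Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $M$ DNA containers of $n$ strands each, protected row by row by an MDS code of redundancy $r$. One container fails, and in each round every other container returns an independent, uniformly random strand, read without error. Levy, Con, Yaakobi, and Kiah proved that for fixed $1\le r<M$ and $n\to\infty$, recovery takes $\frac nr\big(\ln n+\ln\binom{M-1}{r}+\gamma+o(1)\big)$ rounds in expectation. We give a short proof that computes the expectation directly, with no limit law, tail estimates, or negative association. It also bounds the error by $O(n^{1-1/r}+\sqrt{n\ln n})$ rounds. The same method proves their theorem on reading every strand a fixed number of times, and sharpens their upper bound for array codes of fixed block size to an asymptotic equality.
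\end{abstract}

\tableofcontents

\section{Introduction}
Data stored in DNA cannot be read in a chosen order. A sequencer returns random strands, and many of its reads repeat earlier ones. So when an archive is spread over several containers and one is lost, the time needed to rebuild it is random, and is governed by a coupon collector's problem with one collector for each surviving container.

Levy, Con, Yaakobi, and Kiah \cite{LCYK26} introduced this model. Their main theorem gives the expected recovery time of a scalar MDS code up to $o(n)$, where $n$ is the number of strands in a container and the number of containers is fixed. Their proof estimates the probability that any fixed number of codewords are all still undecodable, and derives a Gumbel limit from Bonferroni's inequalities. It then bounds both tails, the left one through negative association and Chebyshev's inequality, and reaches the expectation by uniform integrability. We know of no other proof. The later work \cite{KEWD26} uses the same sampling model to study a different task, the recovery of the whole message.

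In this paper, we replace that argument by two observations. First, if every container is read on its own Poisson clock, then the codewords become independent, and the recovery time moves by no more than the largest deviation of a clock. Second, the new recovery time, once rescaled, is \emph{exactly} a maximum of $n$ independent exponential variables plus a bounded correction. The maximum accounts for $\ln n+\gamma$, and the correction for the binomial coefficient.

The tools are classical. The Poisson embedding of a single collector was developed by Holst \cite{Hol86}. Ilienko \cite[Lemma 3.2]{Ili19} controls its error by conditioning on the number of draws, as we do. The reduction of order statistics to exponential variables is standard; see R\'enyi \cite{Ren53}. For the slowest of $m$ collectors, which is the case of redundancy one, Krityakierne and Thanatipanonda \cite{KT22} arrive at the main term through a recurrence and observe that a continuous-time model has exactly this mean. Our contribution is to make these tools yield the general theorem. A clock shared by all containers would leave them dependent, while separate clocks change the order of the reads. Inequality \eqref{eq:squeeze} below shows that this change is harmless.

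\subsection{Distributed DNA Storage and Parallel Coupon Collectors}
Write $[n]\triangleq\{1,\ldots,n\}$. The encoded data form an $n\times M$ array whose columns are the containers. After a failure, the $N=M-1$ remaining columns are sampled as follows.

\begin{definition}[The sampling process \cite{LCYK26}]
In each round $t=1,2,\ldots$, each column $j\in[N]$ draws a uniform element of $[n]$, and all draws are independent. We denote by $A^{(t)}$ the $n\times N$ matrix whose $(i,j)$ entry counts the draws of $i$ by column $j$ in the first $t$ rounds. In particular, $A^{(0)}$ is the zero matrix.
\end{definition}

\noindent\textbf{The Coupon Collector's Problem.}
A single column draws all of $[n]$ after $nH_n$ rounds on average. Here $H_n\triangleq\sum_{i=1}^n 1/i=\ln n+\gamma+O(1/n)$, and $\gamma$ is the Euler--Mascheroni constant.

\section{Our Results}
In all three theorems, $n\to\infty$ and the other parameters are fixed. The implied constants may depend on those parameters.

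\subsection{The \emph{Scalar} MDS Code Case}
Suppose that each row is a codeword of an MDS code of length $M=m+\rho+1$ and redundancy $r=\rho+1$. A row can be decoded once $m$ of its $m+\rho$ surviving symbols have been read. The following is the main theorem of Levy et al.\ \cite[Theorem 1]{LCYK26}, with a quantitative error term in place of $o(n)$.

\begin{restatable}{theorem}{ScalarThm}\label{thm:scalar}
Fix integers $m\ge1$ and $\rho\ge0$, and let $N=m+\rho$. Let $T_{n,m,\rho}$ be the first $t$ at which each row of $A^{(t)}$ has at least $m$ nonzero entries. Then,
\[
\E[T_{n,m,\rho}]=\frac{n}{\rho+1}\left(\ln n+\ln\binom{m+\rho}{m-1}+\gamma\right)+O\left(n^{\rho/(\rho+1)}+\sqrt{n\ln n}\right).
\]
\end{restatable}

Sections \ref{sec:prelim} and \ref{sec:scalar} contain the entire proof. The method also gives the other three results of \cite{LCYK26}. The next statement is their Theorem 3, and for $\ell=1$ it is their Theorem 2. The case $m=1$ is classical \cite{NS60,ER61}.

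\begin{restatable}{theorem}{CopiesThm}\label{thm:copies}
Fix integers $m,\ell\ge1$, and let $N=m$. Let $T$ be the first $t$ at which all entries of $A^{(t)}$ are at least $\ell$, that is, the time at which the slowest of $m$ independent collectors holds $\ell$ copies of every coupon. Then,
\[
\E[T]=n\big(\ln(mn)+(\ell-1)\ln\ln n+\gamma-\ln((\ell-1)!)+o(1)\big).
\]
\end{restatable}

\subsection{The MDS \emph{Array} Code Case}
An array code encodes $b$ rows at a time. Its repair rule is described by the family $\calB$ of \emph{bad} sets, which are the sets of positions in a block that do not determine the lost column. Such a family is closed under taking subsets, because discarding symbols cannot help the decoder.

\begin{restatable}{theorem}{ArrayThm}\label{thm:array}
Fix integers $b,m\ge1$ and a nonempty family $\calB$ of proper subsets of $[b]\times[m]$. Let the largest members of $\calB$ have size $mb-\alpha^*$, and let $\beta^*$ be their number. For $N=m$ and $n$ divisible by $b$, split $A^{(t)}$ into $n/b$ blocks of $b$ consecutive rows. Let $T$ be the first $t$ at which no block has its set of nonzero positions in $\calB$. Then,
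\[
\E[T]\le\frac{n}{\alpha^*}\left(\ln n+\ln\frac{\beta^*}{b}+\gamma\right)+O\left(n^{1-1/\alpha^*}+\sqrt{n\ln n}\right),
\]
with equality if $\calB$ is closed under taking subsets.
\end{restatable}

The words ``nonempty'' and ``proper'' only ensure that $\alpha^*$ is defined and positive. The bound in \cite[Theorem 4]{LCYK26} is $\frac{n}{\alpha^*}(\ln n+\beta^*/b)+o(n)$. It follows from Theorem \ref{thm:array}, since $\ln z+\gamma\le z-(1-\gamma)<z$ for all $z>0$.

\begin{example}
For the first container of the regenerating code in \cite[Example 1]{LCYK26}, one has $b=\alpha^*=\beta^*=2$. Its expected recovery time is therefore $\frac n2(\ln n+\gamma)+o(n)$. The scalar code of the same length and redundancy has $m=2$ and $\rho=1$, so the regenerating code saves $\frac{\ln3}{2}n+o(n)\approx0.549n$ rounds. The saving was previously known to be asymptotically at least about $0.338n$.
\end{example}

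\section{Preliminaries}\label{sec:prelim}
We rely on two textbook facts.

\begin{fact}[Poisson splitting, {\cite[Theorem 5.8]{LP17}}]\label{fact:split}
Give the points of a Poisson process of rate $1$ independent uniform labels from $[n]$. Then the $n$ label classes are independent Poisson processes of rate $1/n$.
\end{fact}

\begin{fact}[Probability integral transform]\label{fact:uniform}
Let $Y_1,\ldots,Y_k$ be i.i.d.\ with continuous tail function $q(y)\triangleq\Pr[Y_1>y]$, and let $Y\triangleq\max_iY_i$. Then $V\triangleq q(Y)=\min_i q(Y_i)$ is the minimum of $k$ independent uniform variables on $(0,1)$. Equivalently, $-\ln V$ is the maximum of $k$ independent exponential variables of mean $1$. In particular,
\[
\E[V]=\frac1{k+1}\qquad\text{and}\qquad\E[-\ln V]=H_k .
\]
\end{fact}

We now give each column its own clock. For $j\in[N]$, let $S_j(t)$ be the sum of the first $t$ terms of a sequence of exponential variables of mean $1$, all independent of one another, of the other clocks, and of the draws. Thus $S_j(t)$ has mean $t$ and variance $t$. Keep the same draws, but let column $j$ make its $t$-th draw at time $S_j(t)$. Let $\tA(s)$ be the matrix that counts the draws made up to time $s\ge0$. By Fact \ref{fact:split}, \emph{the $nN$ entries of $\tA$ are independent Poisson processes of rate $1/n$.}

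Call a set $\calR$ of nonnegative integer $n\times N$ matrices \emph{monotone} if it is closed under increasing entries. The time needed to reach such a set is barely affected by the clocks.

\begin{lemma}\label{lem:clock}
Let $\calR$ be a monotone set that contains the matrix with all entries equal to $\ell$. Let $T$ and $\tT$ be the first times at which $A^{(t)}$ and $\tA(s)$, respectively, lie in $\calR$. Then,
\[
\E\big[|\tT-T|\big]\le N\sqrt{\ell nH_n}.
\]
\end{lemma}
\begin{proof}
A column completes $\ell$ successive full collections in $\ell nH_n$ rounds on average, and $T$ is at most the sum of these $N$ completion times. Hence $\E[T]\le N\ell nH_n$.

At time $s=\max_jS_j(T)$, every column has made at least $T$ draws, so $\tA(s)\ge A^{(T)}\in\calR$. At any time $s<\min_jS_j(T)$, every column has made at most $T-1$ draws, so $\tA(s)\le A^{(T-1)}\notin\calR$. By monotonicity,
\begin{equation}\label{eq:squeeze}
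\min_jS_j(T)\le\tT\le\max_jS_j(T).
\end{equation}
Since $T$ depends only on the draws, it is independent of the clocks, and so $\E[(S_j(T)-T)^2\mid T]=T$. Therefore,
\[
\E\big[|\tT-T|\big]^2\le\E\big[(\tT-T)^2\big]\le\sum_{j=1}^N\E\big[(S_j(T)-T)^2\big]=N\,\E[T]\le N^2\ell nH_n.\qedhere
\]
\end{proof}

\section{Warmup: The Case \texorpdfstring{$\rho=0$}{rho = 0}}
When $\rho=0$, recovery requires all $mn$ entries to be nonzero. So $\tT$ is the maximum of $mn$ independent exponential variables of mean $n$, and $\E[\tT]=nH_{mn}$. Lemma \ref{lem:clock} gives
\[
\E[T_{n,m,0}]=n\big(\ln(mn)+\gamma\big)+O\big(\sqrt{n\ln n}\big).
\]
For general $\rho$, the time $\tT$ is still a maximum of independent variables, one for each row, but their tails are only asymptotically exponential.

\section{Proof of Theorem \ref{thm:scalar}}\label{sec:scalar}
We first compute the mean of such a maximum.

\begin{lemma}\label{lem:max}
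Fix an integer $r\ge1$ and a polynomial $g$ with $g\ge1$ on $[0,1]$. Let $Y$ be the maximum of $k$ independent positive random variables, each with tail $q(y)=e^{-ry}g(e^{-y})$ for $y\ge0$. Then,
\[
r\,\E[Y]=H_k+\ln g(0)+O(k^{-1/r}).
\]
\end{lemma}
\begin{proof}
Put $U\triangleq e^{-Y}$ and $V\triangleq q(Y)=U^rg(U)$. Taking logarithms gives
\begin{equation}\label{eq:identity}
rY=-\ln V+\ln g(U).
\end{equation}
By Fact \ref{fact:uniform}, the first term has mean $H_k$. Since $g\ge1$, we have $U\le V^{1/r}$, and $\ln g$ is Lipschitz on $[0,1]$ with constant $K\triangleq\max_{[0,1]}|g'|$. By Jensen's inequality,
\[
\E\big[|\ln g(U)-\ln g(0)|\big]\le K\,\E\big[V^{1/r}\big]\le K(k+1)^{-1/r}.\qedhere
\]
\end{proof}

It remains to write down the tail of a single row.

\ScalarThm*
\begin{proof}
Set $r\triangleq\rho+1$, and let $nY_i$ be the first time at which row $i$ of $\tA$ has at least $m$ nonzero entries. The $Y_i$ are i.i.d., and the recovery time of $\tA$ is $\tT=n\max_iY_i$.

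At time $ny$, the entries of $\tA$ are zero independently, each with probability $u=e^{-y}$. We have $Y_i>y$ exactly when at least $r$ of the $N$ entries of row $i$ are zero at that time. Hence,
\[
\Pr[Y_i>y]=u^rg(u),\qquad\text{where}\quad g(u)\triangleq\sum_{a=r}^{N}\binom Na u^{a-r}(1-u)^{N-a}.
\]
Here $g(0)=\binom Nr=\binom{m+\rho}{m-1}$. Also $g\ge1$ on $[0,1]$, because the first $r$ entries of the row are all zero with probability $u^r$. Lemma \ref{lem:max} with $k=n$ gives
\[
\E[\tT]=\frac nr\left(H_n+\ln\binom{m+\rho}{m-1}\right)+O\big(n^{1-1/r}\big).
\]
The recovery condition is monotone and holds for the all-ones matrix, so $\E[T_{n,m,\rho}]=\E[\tT]+O(\sqrt{n\ln n})$ by Lemma \ref{lem:clock}. Substituting $H_n=\ln n+\gamma+O(1/n)$ finishes the proof.
\end{proof}

\begin{remark}
The Gumbel limit of \cite[Section 6]{LCYK26} is a by-product. By \eqref{eq:identity}, the estimate after it, and Lemma \ref{lem:clock}, the variable $\frac rnT_{n,m,\rho}-\ln n-\ln\binom{m+\rho}{m-1}$ differs from $-\ln(nV)$ by a term that tends to $0$ in $L^1$. For fixed $x$ and large $n$, we have $\Pr[-\ln(nV)\le x]=(1-e^{-x}/n)^n$, which tends to $\exp(-e^{-x})$.
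\end{remark}

\section{Proof of Theorem \ref{thm:copies}}
We use the analogue of \eqref{eq:identity}, in which the correction term now grows slowly with $n$.

\CopiesThm*
\begin{proof}
Let $k\triangleq mn$ and $L\triangleq\ln k$, and let $nY$ be the first time at which all entries of $\tA$ are at least $\ell$. By Lemma \ref{lem:clock}, $\E[T]=n\E[Y]+o(n)$. The variable $Y$ is the maximum of $k$ independent variables with tail $e^{-y}p(y)$, where $p(y)\triangleq\sum_{a=0}^{\ell-1}y^a/a!$. Its mean is finite, and Fact \ref{fact:uniform} gives
\begin{equation}\label{eq:copies}
\E[Y]=H_k+\E[\ln p(Y)].
\end{equation}
As $\ln L=\ln\ln n+o(1)$, it suffices to show that $\E[\ln p(Y)]=\lambda+o(1)$, where $\lambda\triangleq(\ell-1)\ln L-\ln((\ell-1)!)$.

For the lower bound, $p$ is nondecreasing and at least $1$ on $[0,\infty)$. Thus $\Pr[Y\le L-\ln L]\le(1-L/k)^k\le1/k$, and
\[
\E[\ln p(Y)]\ge(1-1/k)\ln p(L-\ln L)=\lambda+o(1).
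\]
For the upper bound, comparing coefficients shows that $(\ell-1)!\,p(y)\le(y+\ell)^{\ell-1}$ for $y\ge0$. By Jensen's inequality,
\[
0\le\E[\ln p(Y)]\le(\ell-1)\ln(\E[Y]+\ell)-\ln((\ell-1)!).
\]
Together with \eqref{eq:copies}, this forces $\E[Y]=(1+o(1))L$. The right-hand side is therefore $\lambda+o(1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:array}}
We repeat the proof of Theorem \ref{thm:scalar} with blocks in place of rows.

\ArrayThm*
\begin{proof}
Adding to $\calB$ all subsets of its members leaves $\alpha^*$ and $\beta^*$ unchanged and cannot decrease $T$. So it is enough to prove the equality when $\calB$ is closed under taking subsets. The recovery condition is then monotone, and it holds for the all-ones matrix.

Let $nY_i$ be the first time at which the set of nonzero positions in block $i$ of $\tA$ leaves $\calB$. These $n/b$ variables are positive and i.i.d., and $\tT=n\max_iY_i$. With $u=e^{-y}$,
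\[
\Pr[Y_i>y]=\sum_{B\in\calB}u^{mb-|B|}(1-u)^{|B|}=u^{\alpha^*}g(u),
\]
where $g$ is a polynomial with $g(0)=\beta^*$. Fix a largest $B\in\calB$. With probability $u^{\alpha^*}$, all positions outside $B$ are zero, and then the nonzero positions form a bad set. Hence $g\ge1$ on $[0,1]$. Lemmas \ref{lem:clock} and \ref{lem:max} now give
\[
\E[T]=\frac{n}{\alpha^*}\big(H_{n/b}+\ln\beta^*\big)+O\left(n^{1-1/\alpha^*}+\sqrt{n\ln n}\right),
\]
and the theorem follows from $H_{n/b}=\ln n-\ln b+\gamma+O(1/n)$.
\end{proof}

\end{document}
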